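# Divide (with Remainder) and Conquer: A Short Proof of the Factor-Two Bound for Semi-Flexible Cloud Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud application can spread its CPU load over several identical machines, but it then pays its full memory footprint on each of them. Przybylski, Żuk and Rzadca bounded the gain for applications that have common CPU and memory requirements and that each fit on one machine. Spreading the load reduces the number of machines by a factor that is always below 2, but can be arbitrarily close to 2.

We give a shorter proof of this result. The upper bound is one division with remainder. Tightness follows from an instance in which every machine processes one unit of load of every application. Using a classic cycle-cancelling argument, we also extend the bound to arbitrary requirements, as long as each application fits on one machine.

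## I. Introduction

Cloud resource managers pack applications onto machines with limited CPU and memory. The two resources behave differently when an application runs as several instances. A load balancer divides the CPU load among the instances, whereas each instance keeps its own copy of the code and the data. Przybylski, Żuk and Rzadca [1] call this setting *semi-flexible*, and ask how many machines can be saved by allowing multiple instances.

Their central result [1, Lemma 3] answers this question for applications with common requirements. Let $m$ be the optimal number of machines when each application has one instance, and let $m'$ be the optimum when it may have many. Then $m/m'<2$, and no smaller constant is valid. Their proof of the upper bound is by contradiction. It rearranges an optimal single-instanced assignment, estimates an average load through a chain of inequalities, and then merges two machines. Their proof of tightness uses a greedy packing and an estimate of the resulting ratio.

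In this paper, we show that these steps can be dropped. Our proof for common requirements never looks inside an optimal assignment. It uses only the fact that $m'$ machines have enough CPU and memory in total.

Assuming throughout that each application fits on one machine, we make the following contributions:

- For common requirements, we prove $m<2m'$ by dividing the number of applications by $m'$ (Sect. III-B).
- For every value of $m'$, we give an instance with common requirements in which $m=2m'-1$, so the bound is attained exactly (Sect. III-B).
- We extend the bound to arbitrary requirements, which the proof in [1] does not cover. The technique in this part is known from scheduling theory (Sect. III-C).

The proofs are self-contained and use no result of [1].

## II. Problem description

We use the model of [1]. Machines are identical, with CPU capacity $P\in\mathbb Z_+$ and memory capacity $Q\in\mathbb Z_+$. There are $n\ge1$ applications. Application $i$ has a CPU load $p_i$ and an integer memory requirement $q_i$, where $0<p_i\le P$ and $0<q_i\le Q$. The two upper bounds say that the application fits on one machine; otherwise $m$ would be undefined.

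An *assignment* specifies the load $p_{ij}\ge0$ of application $i$ that is processed by machine $j$. If $p_{ij}>0$, machine $j$ hosts an *instance* of $i$. We require that:

- no machine runs out of memory,
$$\sum_{i:\,p_{ij}>0} q_i\le Q\quad\text{for each } j;\tag{1}$$
- no machine runs out of CPU,
$$\sum_i p_{ij}\le P\quad\text{for each } j;\tag{2}$$
- all the load is processed,
$$\sum_j p_{ij}=p_i\quad\text{for each } i.\tag{3}$$

The formulation in [1] also permits idle instances and surplus CPU reservations. These can always be discarded, so the optima are the same.

An application is *whole* if it has one instance, and *split* otherwise. We denote by $m'$ the smallest number of machines in any assignment (the *multi-instanced* model). We denote by $m$ the smallest number in an assignment with all applications whole (the *single-instanced* model). Clearly, $1\le m'\le m\le n$.

All the load must be processed, and every application occupies memory at least once. Hence
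$$\sum_i p_i\le m'P\qquad\text{and}\qquad\sum_i q_i\le m'Q.\tag{4}$$

## III. Minimizing the number of machines used

We compare $m$ with $m'$ for unit, then common, and finally arbitrary requirements.

### A. Unit CPU and memory requirements

If $p_i=q_i=1$ for each $i$, then (4) reads $n\le m'\min\{P,Q\}$. One machine holds $\min\{P,Q\}$ whole applications, so $m=m'$. This recovers [1, Lemma 2].

### B. Common CPU and memory requirements

Now let $p_i=p$ and $q_i=q$ for each $i$. In this case splitting can help.

**Example 1.** Take five applications with $p=3$ and $q=1$, and let $P=Q=5$. Two whole applications overload a machine, so $m=5$. Yet three machines suffice if each of them processes one unit of load of every application.

The next lemma is the result of [1, Lemma 3], together with exact tightness.

**Lemma 1.** *Assume common requirements $p\le P$ and $q\le Q$.*

1. *It always holds that $m<2m'$.*
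2. *For each integer $t\ge1$, there is an input with $m'=t$ and $m=2t-1$. In particular, for each $\varepsilon>0$, some input satisfies $2(1-\varepsilon)<m/m'<2$.*

*Proof.* For the first claim, write $n=am'+r$ with integers $a\ge0$ and $0\le r<m'$. As $a\le n/m'$, (4) gives $ap\le P$ and $aq\le Q$. So we can put $a$ whole applications on each of $m'$ machines, and give each of the other $r$ applications its own machine. Thus $m\le m'+r<2m'$.

For the second claim, let $n=P=Q=2t-1$, $p=t$ and $q=1$. As $2p>P$, we have $m=n=2t-1$. On the other hand, $t$ machines suffice if each processes one unit of load of every application. Fewer do not suffice, by the first claim. Thus $m'=t$, and $m/m'=2-1/t$ exceeds $2(1-\varepsilon)$ whenever $t>1/(2\varepsilon)$. ∎

This completes the proof of the result of [1]. We add two observations, neither of which is needed for it.

First, the tight inputs of [1] have $Q=3$, and ours remain tight with this capacity. Name the applications $A_1,\dots,A_t$ and $B_1,\dots,B_{t-1}$. Let machine $j\in\{1,\dots,t\}$ process the whole of $A_j$, $j-1$ units of $B_{j-1}$, and $t-j$ units of $B_j$, omitting zero amounts. Each machine then has at most three instances and load $2t-1$. Each $B_j$ receives $(t-j)+j=t$ units.

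Second, the gain is smaller when applications are small. Let $k=\min\{\lfloor P/p\rfloor,\lfloor Q/q\rfloor\}$ be the number of whole applications that fit on a machine. Packing the $r$ remaining applications $k$ at a time yields
$$m\le m'+\left\lceil\frac{m'-1}{k}\right\rceil .$$
This bound is attained for all integers $k,t\ge1$ by $n=P=Q=(k+1)t-1$, $p=t$ and $q=1$. Indeed, exactly $k$ whole applications fit on a machine, so $m=\lceil n/k\rceil=t+\lceil (t-1)/k\rceil$. Moreover, $m'\le t$ by spreading every application evenly over $t$ machines, and $m'\ge t$ by (4).

### C. Arbitrary CPU and memory requirements

The proof of Lemma 1 shows that if the total requirements fit in $t$ machines, then $m<2t$. This statement fails when both requirements depend on the application.

**Example 2.** Let $P=5$ and $Q=3$. Take three applications with $(p_i,q_i)=(3,1)$ and one with $(p_i,q_i)=(1,3)$. The total load is $2P$ and the total memory requirement is $2Q$. However, no two whole applications can share a machine, so $m=4$.

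The bound in terms of $m'$ nevertheless survives. We obtain it by cancelling cycles, a standard technique whose sources we discuss in Sect. IV.

**Lemma 2.** *If $p_i\le P$ and $q_i\le Q$ for each $i$, then $m\le 2m'-1$.*

*Proof.* Among the assignments on $m'$ machines, take one with the fewest instances. For each split application, choose two machines that host it and join them by an edge. This defines a multigraph on the $m'$ machines.

Suppose that the multigraph has a cycle, where two parallel edges count as a cycle. Orient the cycle, and let $\delta>0$ be the smallest load that an application on the cycle has at the tail of its edge. For each edge of the cycle, move $\delta$ units of its application from the tail to the head. Every machine on the cycle loses $\delta$ and gains $\delta$, so (2) and (3) still hold. No instance is created, so (1) still holds. At least one instance disappears, which contradicts our choice.

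The multigraph is therefore a forest, so at most $m'-1$ applications are split. Remove them, and place each one, whole, on a new machine. The resulting single-instanced assignment uses at most $2m'-1$ machines. ∎

By Lemma 1, this bound is attained for every value of $m'$.

## IV. Related Work

The model, the factor of 2 for common requirements, and its tightness are due to [1]. Our tight family adapts theirs: both take $P=2p-1$, so that two whole applications just fail to share a machine. We choose $n$ so that the total load fills an integer number of machines. The variant with $Q=3$ is an explicit form of their greedy assignment, which is McNaughton's wrap-around rule [2]. The NP-hardness results, algorithms and heuristics of [1] are outside our scope.

Without memory, the single-instanced problem is classic bin packing. There, the analysis of Next Fit [3] gives a factor of 2 against the total size by pairing consecutive bins. One could also derive the first claim of Lemma 1 by identifying the scarcer resource and applying that analysis. Division with remainder needs neither the reduction nor the pairing.

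For unit memory requirements, the multi-instanced problem is bin packing of splittable items with cardinality constraints. [4] introduces it for two parts per bin, and [5] studies an arbitrary limit on the number of parts. [6] considers packings in which fragmentation adds a fixed overhead or is limited in number.

[4], [7] and [8] are closest to Lemma 2. [7] uses the fact that a basic solution of a scheduling linear program splits fewer jobs than there are machines. [8] rounds such solutions using the structure of their support graph. [4] removes cycles from a graph associated with a splittable packing. Lemma 2 applies this known idea, with the observation that cancelling a cycle never increases memory usage. In contrast, Lemma 1 needs no graph, linear program or exchange argument.

## V. Conclusions

We revisit the comparison of single-instanced and multi-instanced packing for applications that each fit on one machine. For common requirements, the bound $m<2m'$ of [1] follows from the resource totals and one division with remainder. Spreading every application evenly over all machines shows that $m=2m'-1$ occurs for every $m'$. For arbitrary requirements the totals are not enough, but cycle cancelling gives the same tight bound.
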